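# Bounded Component Analysis under Gaussian Noise of Known Covariance: Efficient and Rate-Optimal Separation of Sources with Bounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bounded Component Analysis (BCA) separates dependent sources by locating the faces of their support. Gaussian noise erases these faces, and it makes the volume ratio criterion of BCA inconsistent in general. We show that separation is still possible in time polynomial in the number $p$ of sources, and we determine the best attainable accuracy. We consider i.i.d. samples of a square invertible mixture. The sources have a joint density on a box, with bounded total interaction per source and bounded covariance. The noise has known covariance, and its level $\sigma$ is bounded by an arbitrary constant. Our algorithm separates every source to accuracy $\varepsilon$ with $(p/\varepsilon)^Ce^{C\Lambda}$ samples and operations, where $\Lambda=(\sigma/\varepsilon)^{2/3}$ for $\varepsilon\ge\sigma^4$ and $\Lambda=\varepsilon^{-1/2}\log(e\sigma^4/\varepsilon)$ otherwise. The constant $C$ depends only on the three bounds. For small $\varepsilon$, every method needs $c\,\varepsilon^{-1}e^{c\Lambda}$ samples. At a fixed positive noise level, the optimal error for long records of $L$ samples is therefore of order $(\log\log L/\log L)^2$.

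**Index Terms**—Bounded Component Analysis, Blind Source Separation, Dependent Sources, Gaussian Noise, Minimax Rate, Semidefinite Programming.

## I. INTRODUCTION

Blind Source Separation (BSS) needs a property that the sources have and their mixtures lack. Independent Component Analysis (ICA) uses independence. Bounded Component Analysis (BCA), introduced by Cruces [2], uses the weaker property that the convex support of the sources is a product of bounded sets.

Erdogan [1] turned this principle into a geometric criterion, which extends Pham's range contrast [3]. It maximizes the volume of the principal hyper-ellipsoid of the separator outputs, divided by the volume of their bounding hyper-rectangle. He proved that the global maxima are the perfect separators when the samples contain all $2^p$ vertices of the source box. The other stationary points were later shown to be saddles [4], and the vertex assumption was relaxed to sufficient scattering in [5], [6].

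These results concern noiseless mixtures. Noise is treated within the bounded framework in [7], but the standard model for sensor noise is Gaussian, as in the communications experiment of [1]. The support of the observations is then the whole space. We ask whether the product structure of the source support can still be exploited, at what cost, and to what accuracy.

Two lines of work come close.

- Polynomial-time algorithms exist for independent sources [8], also with Gaussian noise [9], [10] or outliers [11]. They rely on independence. A recent approach to dependent components [12] uses data from several domains.
- Support estimation in Gaussian noise is studied in [13], [14]. Brunel, Klusowski and Yang [14] estimate a convex support in fixed dimension with error $O(\log\log L/\sqrt{\log L})$, in time exponential in the dimension. Their upper and lower bounds do not match.

We treat sources whose joint density on a box has bounded total interaction per source and bounded covariance. The interactions are unknown. They may have any order and need not be sparse or continuous. The noise covariance is known. For an accuracy $\varepsilon$ and a noise level $\sigma$, both defined in Section II, put

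$$\Lambda(\varepsilon,\sigma)=\begin{cases}(\sigma/\varepsilon)^{2/3},&\varepsilon\ge\sigma^4,\\ \varepsilon^{-1/2}\log(e\sigma^4/\varepsilon),&\varepsilon<\sigma^4.\end{cases}\tag{1}$$

For this model we prove two main results.

- **Efficient separation (Theorem 2).** All sources can be separated with $(p/\varepsilon)^Ce^{C\Lambda}$ samples and operations. Here $C$ depends only on the bounds for the interactions, the covariance and $\sigma$. The noise need not be small. To our knowledge, this is the first polynomial-time guarantee for BCA of dependent sources at a fixed signal-to-noise ratio.
- **Optimality (Theorem 3).** For small $\varepsilon$, every method needs $c\,\varepsilon^{-1}e^{c\Lambda}$ samples. Together, the theorems give the minimax error up to a constant factor for all records longer than a polynomial in $p/\sigma$ (Corollary 1).

The main new ingredient is geometric. The mean Hessians of the polynomials of degree $k$ with at most unit mean square form an ellipsoid. It reaches distance at least of order $k^3$ in the $p$ directions that correspond to pure sources. Its width in all mixed directions is $O(k^2\log k)$, independently of $p$. The ellipsoid is determined by finitely many moments, from which the noise can be removed.

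Several tools are borrowed. Lemma 1 uses the Edwards–Sokal coupling [15], and the removal of noise by adding imaginary noise is due to Stefanski [16]. Mean derivatives are the basis of score function methods [17]. Searching a lifted space for rank-one matrices goes back at least to ACMA [18], and our rounding adapts the random contraction method of Ma, Shi and Steurer [19]. The lower bound uses moment matching, as in [20].

Section II gives the setup. Section III introduces the geometric objects, and Section IV the algorithm. Section V proves the lower bound. Section VI derives the minimax rate, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $t_+=\max(t,0)$. The operator $\operatorname{off}$ sets the diagonal of a matrix to zero. The sine of the angle between two lines, $\sin\angle$, is a metric on lines. Unless stated otherwise, $C,c>0$ depend only on the parameter $\lambda$ below and may change from line to line. Operations are counted in the real-number model, in which Gaussian sampling, eigendecomposition, exp and erf have polynomial cost.

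## II. NOISY BOUNDED COMPONENT ANALYSIS SETUP

### A. Model

We observe i.i.d. copies of

$$y=x+n,\qquad x=Hs+x_0,$$

where the invertible matrix $H\in\mathbb R^{p\times p}$, $p\ge2$, and the offset $x_0$ are unknown. These absorb the scales and centers of the sources, so we take $s\in[-1,1]^p$. Fix $\lambda\ge1$ and $0\le\sigma\le\lambda$. The class $\mathcal M(p,\lambda,\sigma)$ is defined by three assumptions.

- **(B1)** The density of $s$ on $[-1,1]^p$ is proportional to $\exp(-\sum_{A}V_A(s_A))$. The sum runs over subsets of $\{1,\dots,p\}$, and the $V_A$ are measurable with $0\le V_A\le\beta_A$. For every $i$, $\sum_{A\ni i}\beta_A\le\lambda$.
- **(B2)** $\operatorname{Cov}(s)\preceq\lambda I$.
- **(B3)** The noise $n\sim N(0,\Sigma)$ is independent of $s$, and $H^{-1}\Sigma H^{-T}\preceq\sigma^2I$.

Thus $\sigma$ bounds the noise after perfect separation. The algorithm is given $\lambda$, $\sigma$ and $\Sigma$.

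For fixed $p$, every density on the cube that lies between two positive constants satisfies (B1) and (B2) for some $\lambda$. A single $\lambda$ serves for all $p$ when, for example, $s_1,\dots,s_p$ is a Markov chain whose initial and transition densities lie between two positive constants. The mutual information among such sources can grow linearly with $p$.

A separator $W$ is judged by its worst output:

$$\operatorname{err}(W)=\min_{\pi}\max_{i}\ \sin\angle\big((WH)_{i,:},\,e_{\pi(i)}\big),$$

where $\pi$ ranges over permutations. The error vanishes exactly for perfect separators.

By (B1), for every index set $T$,

$$e^{-\lambda|T|}\le 2^{|T|}f(s_T\mid s_{T^c})\le e^{\lambda|T|},\tag{2}$$

where $f(\cdot\mid\cdot)$ is the conditional density. We also need a way to treat many sources at once.

**Lemma 1:** There is a random variable $\omega$, coupled with $s$, and an index set $F=F(\omega)$ with two properties. Given $(\omega,s_{F^c})$, the vector $s_F$ is uniform on $[-1,1]^F$. Also, $\Pr(T\subseteq F\mid s)\ge e^{-\lambda|T|}$ for all $T$. Consequently,

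$$\mathbb E|u^Ts-b|\ge\tfrac13e^{-\lambda}\|u\|\qquad(u\in\mathbb R^p,\ b\in\mathbb R).\tag{3}$$

*Proof:* Given $s$, declare each set $A$ closed with probability $e^{V_A(s_A)-\beta_A}\ge e^{-\beta_A}$, independently, and open otherwise. Let $\omega$ record these choices, and let $F$ consist of the indices that lie in no open set. The probability bound follows. The joint density of $(s,\omega)$ is proportional to

$$\prod_{A\text{ closed}}e^{-\beta_A}\prod_{A\text{ open}}\big(e^{-V_A(s_A)}-e^{-\beta_A}\big),$$

which does not depend on $s_F$.

Given $(\omega,s_{F^c})$, we have $u^Ts-b=U+\text{const}$, where $U$ is symmetric, $\mathbb EU^2=\|u_F\|^2/3$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. By symmetry and Hölder's inequality,

$$\mathbb E|U+\text{const}|\ge\mathbb E|U|\ge\|u_F\|/3\ge\|u_F\|^2/(3\|u\|).$$

Averaging gives (3). ∎

In particular, $cI\preceq\operatorname{Cov}(s)\preceq\lambda I$.

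### B. Effect of Noise on the Volume Ratio

For square $W$, the criterion of [1] is proportional to $|\det W|$ divided by the product of the sample ranges of the outputs.

**Proposition 1:** Suppose that $\Sigma$ is nonsingular and $H^{-1}\Sigma H^{-T}$ is not diagonal. If $W_L$ maximizes the volume ratio of $L$ noisy samples, then $\liminf_L\operatorname{err}(W_L)>0$ almost surely.

*Proof:* The convex hull of the noise samples, divided by $\sqrt{2\log L}$, converges almost surely to the image of the unit ball under $\Sigma^{1/2}$ [21]. Since $x$ is bounded, the range of $w^Ty$ is $(2+o(1))\sqrt{2\log L\cdot w^T\Sigma w}$, uniformly in $w\neq0$. Up to a factor independent of $W$, the criterion is therefore $(1+o(1))\sqrt{\det R_W}$, where $R_W$ is the correlation matrix of $Wn$. Hence $R_{W_L}\to I$. A separator with small error has $R_W$ close to the correlation matrix of $H^{-1}n$, up to signs and a permutation, and that matrix is not $I$. ∎

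### C. Noise-Free Averages

To each sample we add simulated imaginary noise, forming $\tilde y=y+\mathrm i\,n'$ with an independent $n'\sim N(0,\Sigma)$. The law of $n+\mathrm in'$ is invariant under multiplication by $e^{\mathrm i\phi}$. Averaging over $\phi$ and using the mean value property gives

$$\mathbb E\,\Phi(\tilde y)=\mathbb E\,\Phi(x)\quad\text{for entire }\Phi\text{ with }\mathbb E|\Phi(\tilde y)|<\infty.\tag{4}$$

For a real polynomial $P$ in $x$, let $\hat{\mathbb E}P$ be the real part of the sample average of $P(\tilde y)$, and write $\|P\|_2^2=\mathbb EP(x)^2$. We also regard $P$ as a polynomial in $s$.

**Lemma 2:** For every $k\ge 2$ there is $C_k$, depending only on $k$ and $\lambda$, such that $p^{C_k}$ samples give the following with probability $0.98$. For all $P$ of degree at most $k$,

$$\tfrac12\|P\|_2^2\le\hat{\mathbb E}P^2\le2\|P\|_2^2,\qquad\|\hat{\mathbb E}\nabla_s^2P-\mathbb E\nabla_s^2P\|_F\le\|P\|_2.\tag{5}$$

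*Proof:* Constants in this proof may depend on $k$. Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$ in $s$. Differentiation is bounded in $L^2[-1,1]$ on univariate polynomials of degree at most $k$, so (2) gives $\|\partial_iP\|_2\le C\|P\|_2$. Taylor's formula gives

$$\partial^\alpha P(0)=\sum_{|\gamma|\le k}\mathbb E\big[(-s)^\gamma\,\partial^{\alpha+\gamma}P(s)\big]/\gamma!.$$

Hence $|P|_1\le p^C\|P\|_2$.

By (4) and (B3), each monomial in $s$ of degree at most $2k$ is estimated from $L$ samples with mean square error at most $C/L$. There are at most $(p+1)^{2k}$ such monomials. By Chebyshev's inequality, polynomially many samples make all errors smaller than any prescribed negative power of $p$. Now use $|P^2|_1\le|P|_1^2$ and $\sum_{i,j}|\partial_i\partial_jP|_1\le k^2|P|_1$. ∎

From now on we assume (5). We center and whiten the data with the mean and covariance given by $\hat{\mathbb E}$, and keep the same symbols for the transformed model. This does not change (B1)–(B3). Applying (5) to affine $P$ gives

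$$\tfrac12I\preceq\operatorname{Cov}(x)\preceq\mathbb E\,xx^T\preceq2I,\qquad\|H\|,\ \|H^{-1}\|\le K,\tag{6}$$

where $K\ge1$ depends only on $\lambda$.

Write $s_i=w_i^Tx-b_i$ with $w_i=H^{-T}e_i$, and put $a_i=w_i/\|w_i\|$. Then $\|(w_i,b_i)\|\le4K$. For a candidate separator row $w$ we always write $u=H^Tw$.

## III. GEOMETRIC APPROACH FOR NOISY BOUNDED COMPONENT ANALYSIS

### A. Geometric Objects

We replace each of the two objects of [1] by one that is defined through averages.

**Soft hyper-rectangle.** The constraint $|z|\le1$ on an output is replaced by a convex entire penalty $\Psi(z)+\Psi(-z)$. Given an integer $m\ge1$ and $\tau\in(0,\infty]$, set

$$\Delta=\min(2,4\tau\sqrt m),\qquad r=\Delta/m^2,$$

$$D(t)=\frac{r\,[1-T_m(1-2t/\Delta)]}{2t},\qquad\kappa(t)=D(t)^4e^{-t^2/(2\tau^2)},$$

where $T_m$ is the Chebyshev polynomial. Note that $D$ is a polynomial of degree $m-1$. Define $\Psi$ by

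$$\Psi''(z)=\kappa(1-z)\Big/\int_0^2\kappa,\qquad\Psi(-1)=\Psi'(-1)=0.$$

The number $r$ is the resolution of the penalty. For $\tau=\infty$, $\Psi$ is a polynomial of degree at most $4m$.

**Lemma 3:** With an absolute constant $C$:

(a) $\Psi$ is convex on $\mathbb R$, and $\Psi(z)\ge(z-1)_+$.

(b) $\int_{-1}^1\Psi\le Cr^2$ and $\int_{-1}^1\Psi^2\le Cr^3$.

(c) If $\tau<\infty$, then $|\Psi'(z)|\le Qe^{(\operatorname{Im}z)^2/\tau^2}$ on $\mathbb C$, where $Q=(C(1+\tau\sqrt m))^{5m}$.

*Proof:* Part (a) follows from $\Psi''\ge0$, $\Psi\ge0$ and $\Psi'(1)=1$.

(b) For $t=\Delta\sin^2\phi$ with $0\le\phi\le\pi/2$, we have $D(t)=(\sin m\phi/(m\sin\phi))^2$. Thus $0\le D(t)\le\min(1,r/t)$ on $[0,\Delta]$, and $D\ge4/\pi^2$ on $[0,r]$. Since $r\le4\tau$, it follows that $\int_0^2\kappa\ge cr$.

If $\Delta<t\le2$, then $\Delta=4\tau\sqrt m$. With $v=t/\Delta$ we have $|T_m(1-2v)|\le(4v)^m$, and so

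$$\kappa(t)\le(r/t)^4\big[(4v)^4e^{-8v^2}\big]^m\le(r/t)^4.$$

Hence $\kappa(t)\le\min(1,(r/t)^4)$ on all of $[0,2]$. Therefore

$$\Psi(1)=\frac{\int_0^2t\kappa}{\int_0^2\kappa}\le Cr,\qquad\int_{-1}^1\Psi=\frac{\int_0^2t^2\kappa}{2\int_0^2\kappa}\le Cr^2.$$

Since $0\le\Psi\le\Psi(1)$ on $[-1,1]$, (b) follows.

(c) A polynomial of degree at most $m$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|z|+1)^m$ at $z\in\mathbb C$ (Bernstein's lemma, see [22]). So $|D(t)|\le(3+4|t|/\Delta)^m$. Put $\rho=\tau\sqrt m/\Delta=\max(\frac14,\frac12\tau\sqrt m)$ and $v=|t|/(\tau\sqrt m)$. Then

$$|\kappa(t)|\le[\rho(12+4v)]^{4m}e^{-mv^2/2}e^{(\operatorname{Im}t)^2/\tau^2}\le(C\rho)^{4m}e^{-|t|^2/(4\tau^2)}e^{(\operatorname{Im}t)^2/\tau^2}.$$

Integrate $\Psi''$ along the segment from 1 to $z$, and use $\int_0^2\kappa\ge cr$ and $\tau/r=\rho m^{3/2}$. ∎

**Hessian hyper-ellipsoid.** This is the set of symmetric matrices

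$$\{\hat{\mathbb E}\nabla_x^2P:\ \deg P\le k,\ \hat{\mathbb E}P^2\le1\}.$$

We use its squared gauge, scaled by a constant $C_1=C_1(\lambda)$:

$$N(X)=C_1k^4\log^2k\cdot\min\{\hat{\mathbb E}P^2:\ \deg P\le k,\ \hat{\mathbb E}\nabla_x^2P=X\}.\tag{7}$$

The constraint is met by $P=x^TXx/2$. Hence $N$ is a positive definite quadratic form with coefficients at most $p^{C_k}$, and linear algebra computes it in polynomial time for fixed $k$.

### B. Long Axes as a BSS Criterion

The next theorem shows that $N(ww^T)$ is a contrast function for dependent sources.

**Theorem 1:** Under (B1), every polynomial $P$ of degree at most $k$, $k\ge2$, satisfies

$$\|\operatorname{off}\mathbb E\nabla_s^2P\|_F^2\le Ck^4\log^2k\ \|P\|_2^2,\tag{8}$$

where $C$ is independent of $p$ and $k$. If also (5) and (6) hold, $k=4m\ge C$ and $C_1$ is large enough, then for all $X$ and $i$,

$$N(X)\ge\|\operatorname{off}(H^TXH)\|_F^2,\qquad N(a_ia_i^T)\le C\,\frac{\log^2k}{k^2}.\tag{9}$$

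*Proof:* Put $S_{ij}=(1-s_i^2)(1-s_j^2)(\partial_i\partial_jP)^2$ for $i\ne j$. We first bound $\sum\mathbb ES_{ij}$.

Condition on $(\omega,s_{F^c})$ from Lemma 1. Expand $P$ in products of orthonormal Legendre polynomials of $s_F$, with coefficients $c_\alpha$, $|\alpha|\le k$. By the Legendre differential equation, the conditional mean of $\sum_{i\ne j\in F}S_{ij}$ is

$$\sum_\alpha c_\alpha^2\sum_{i\ne j}\alpha_i(\alpha_i+1)\alpha_j(\alpha_j+1)\le k^2(k+1)^2\sum_\alpha c_\alpha^2.$$

Since $S_{ij}\ge0$ and $\Pr(i,j\in F\mid s)\ge e^{-2\lambda}$, we obtain

$$\sum_{i\ne j}\mathbb ES_{ij}\le e^{2\lambda}k^2(k+1)^2\|P\|_2^2.\tag{10}$$

Next we remove the weights. For univariate $q$ of degree at most $k$, the Legendre expansion gives

$$\max_{[-1,1]}q^2\le\tfrac12(k+1)^2\int_{-1}^1q^2.\tag{11}$$

So the set $1-|t|<\frac12(k+1)^{-2}$ carries at most half of $\int q^2$, and $\int q^2\le4(k+1)^2\int(1-t^2)q^2$. With $\chi(t)=1-t^2+(k+1)^{-2}$, we have

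$$\int_{-1}^1\chi q^2\le5\int_{-1}^1(1-t^2)q^2,\qquad\int_{-1}^1\frac{dt}{\chi}\le C\log k.$$

Apply these in $s_i$ and in $s_j$, using (2) with $T=\{i,j\}$. By the Cauchy–Schwarz inequality,

$$(\mathbb E\,\partial_i\partial_jP)^2\le\mathbb E\frac1{\chi(s_i)\chi(s_j)}\cdot\mathbb E\big[\chi(s_i)\chi(s_j)(\partial_i\partial_jP)^2\big]\le C\log^2k\ \mathbb ES_{ij}.$$

Summing and using (10) proves (8).

The first inequality in (9) follows from (8), (5) and $\nabla_s^2P=H^T(\nabla_x^2P)H$.

For the second, take $P=\Psi(s_i)$ with $\tau=\infty$, so that $r=2/m^2$. By (2) and Lemma 3(b), $\|P\|_2^2\le Ck^{-6}$ and $\mathbb E\Psi''(s_i)\ge e^{-\lambda}/2$. For $k\ge C$, (5) gives $\hat{\mathbb E}\Psi''(s_i)\ge e^{-\lambda}/4$. Finally,

$$\hat{\mathbb E}\nabla_x^2P=\hat{\mathbb E}\Psi''(s_i)\,\|w_i\|^2\,a_ia_i^T,$$

and $\|w_i\|\ge1/K$. So a bounded multiple of $P$ is feasible in (7) for $X=a_ia_i^T$. ∎

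## IV. NOISY BCA ALGORITHM

The algorithm has three steps:

- It locates every separator row to a constant accuracy.
- It computes for each row an anchor, which is a vector that roughly joins the two faces belonging to that source.
- It refines each row by a convex iteration.

Each step uses its own block of samples.

### A. Finding All Long Axes

**Lemma 4:** For every constant $\eta>0$ there is a constant $k$ with the following property. From $N$ one can compute in polynomial time unit vectors $v_1,\dots,v_p$ such that, with probability $0.99$ and after relabeling, $\sin\angle(v_i,a_i)\le\eta$ for all $i$.

*Proof:* Constants in this proof may depend on $\eta$. Put $\gamma=K^{-2}/2$. For $i\ne j$ and real $t$,

$$\|a_i-ta_j\|\ge\|H^T(a_i-ta_j)\|/K\ge2\gamma,$$

so $\sin\angle(a_i,a_j)\ge2\gamma$. We may assume $\eta\le\gamma/4$. Choose $\theta>0$ so small that, with $\delta=(K^4+1)\theta$,

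$$K^2(\sqrt\theta+2K^2\delta)\le\eta,\qquad\delta\le\gamma^2/2.$$

By (9), we can choose $k$ so that $N(a_ia_i^T)\le\theta/2$ for all $i$.

Suppose that fewer than $p$ vectors $v_j$ have been found, within $\eta$ of distinct source directions. We show how to find one more.

*The relaxation.* Find a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most six in $w$ such that

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ for $\deg q\le3$;
- $\tilde{\mathbb E}[(\|w\|^2-1)q]=0$ for $\deg q\le4$;
- $\tilde{\mathbb E}[\ell^2(\theta-N(ww^T))]\ge0$ and $\tilde{\mathbb E}[\ell^2(1-\gamma^2-(v_j^Tw)^2)]\ge0$, for all linear forms $\ell$ and all $j$.

This is a semidefinite feasibility problem with a bounded solution set. If $a_i$ has not been found, then evaluation at any unit vector within $p^{-C}$ of $a_i$ is a solution. The convex hull of these evaluations supplies the relative interior that the ellipsoid method needs to run in polynomial time.

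*A good reweighting exists.* Since $w-u_iw_i=H^{-T}(u-u_ie_i)$, we have $\|w\|^2-(a_i^Tw)^2\le K^2\sum_{j\ne i}u_j^2$ as quadratic forms. With (9), this gives

$$\sum_iu_i^2\big(\|w\|^2-(a_i^Tw)^2\big)\le K^2\sum_{i\ne j}u_i^2u_j^2\le K^2N(ww^T),\tag{12}$$

and both differences are sums of squares. We also have $\tilde{\mathbb E}N(ww^T)\le\theta$ and $\sum_i\tilde{\mathbb E}u_i^2\ge K^{-2}$. Hence, for some $i$,

$$\tilde{\mathbb E}[u_i^2(a_i^Tw)^2]\ge(1-K^4\theta)\,\tilde{\mathbb E}u_i^2>0.\tag{13}$$

*Finding a good reweighting.* Give the linear forms the inner product $\tilde{\mathbb E}[\ell\ell']$, discarding null vectors. For a $p\times p$ matrix $\Xi$, define a symmetric operator $A(\Xi)$ by

$$\langle\ell,A(\Xi)\ell'\rangle=\tilde{\mathbb E}[\ell\ell'\,w^T\Xi w].$$

By the Cauchy–Schwarz inequality,

$$\sum_{j,l}\|A(e_je_l^T)\ell\|^2\le\tilde{\mathbb E}[\|w\|^4\ell^2]=\tilde{\mathbb E}\ell^2.$$

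So $\sum_BA(B)^2\preceq I$ when $B$ runs over any orthonormal basis of the $p\times p$ matrices.

Draw $\Xi$ with independent standard Gaussian entries. Let $\ell$ be a top unit eigenvector of $A(\Xi)$, and put $Y=\tilde{\mathbb E}[\ell^2ww^T]$. This matrix is positive semidefinite with trace one.

For $i$ as in (13), write $\Xi=g\,a_ia_i^T+\Xi'$, where $g\sim N(0,1)$ is independent of $\Xi'$. A Gaussian series of symmetric matrices of size at most $p$, whose squares sum to at most $I$, has norm above $t$ with probability at most $2pe^{-t^2/2}$ [23]. Take $t=\sqrt{2\log4p}$. With probability at least $p^{-C}$, both $\|A(\Xi')\|\le t$ and $g\ge2t/\theta$. On this event, (13) gives

$$a_i^TYa_i\ge\lambda_{\max}\big(A(a_ia_i^T)\big)-2t/g\ge1-\delta.$$

Repeat the draw polynomially many times and keep the $Y$ of largest norm. With probability $1-1/(100p)$, it satisfies $\|Y\|\ge1-\delta$. Output its top unit eigenvector $v$.

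*The output is accurate and new.* We have $\|Y-vv^T\|_F\le2\delta$. Expanding $\tilde{\mathbb E}[\ell^2N(ww^T-Y)]\ge0$ gives $N(Y)\le\theta$. By (9),

$$\|\operatorname{off}(H^Tvv^TH)\|_F\le\sqrt\theta+2K^2\delta.$$

The first inequality of (12), at $w=v$, now gives $\min_l\sin\angle(v,a_l)\le K^2(\sqrt\theta+2K^2\delta)\le\eta$.

Moreover, $(1-\delta)(v_j^Tv)^2\le v_j^TYv_j\le1-\gamma^2$. Thus $\sin^2\angle(v,v_j)\ge\gamma^2-\delta>(2\eta)^2$, and $v$ belongs to a new source. After $p$ rounds all sources have been found. ∎

### B. Anchors

Fix $i$, and let $s'$ denote the other sources. Replacing $s_i$ by $-s_i$ if necessary, we may assume $\|v_i-a_i\|\le2\eta$. For an integer $d\ge 1$, define

$$\varphi_\pm(z)=\Big(2\pm\sin\frac z{4K}\Big)^d,\qquad h(v)=\frac{\mathbb E[x\,\varphi_+(v^Tx)]}{\mathbb E\varphi_+(v^Tx)}-\frac{\mathbb E[x\,\varphi_-(v^Tx)]}{\mathbb E\varphi_-(v^Tx)}.$$

The anchor $\hat h$ is the estimate of $h(v_i)$ obtained from real parts of sample averages over $\tilde y$. For the analysis, put

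$$g_\pm(s')=\frac{\mathbb E[\varphi_\pm(a_i^Tx)\mid s']}{\mathbb E\varphi_\pm(a_i^Tx)}.$$

Since $a_i^Tx$ depends only on $s_i$, (2) gives $e^{-2\lambda}\le g_\pm\le e^{2\lambda}$. Also $\mathbb Eg_\pm=1$. Let $h^\circ$ have entries $h_i^\circ=2$ and $h_j^\circ=\mathbb E[(g_+-g_-)s_j]$ for $j\ne i$.

**Lemma 5:** There are $d$ and $\eta$, depending only on $\lambda$, such that $Cp^2$ samples give

$$\|H^{-1}\hat h-h^\circ\|\le e^{-3\lambda}/6\tag{14}$$

with probability $1-1/(100p)$.

*Proof:* The vectors $H^{-1}h(a_i)$ and $h^\circ$ agree outside coordinate $i$. By (6), $|a_i^Tx|\le4K$. So $\pm\log\varphi_\pm(a_i^Tx)$ has derivative at least $cd$ in $s_i$. By (2) and comparison with an exponential law, the mean of $1\mp s_i$ under the weight $\varphi_\pm$ is at most $C/d$. Therefore $\|H^{-1}h(a_i)-h^\circ\|\le C/d$.

On the real line the weights are Lipschitz and lie in $[1,3^d]$. The factor $x$ in the numerators of $h$ may be replaced by $x-\mathbb Ex$. By (6), $\|\mathbb E[(x-\mathbb Ex)Z]\|^2\le2\mathbb EZ^2$ for every $Z$, and $\mathbb E((v_i-a_i)^Tx)^2\le8\eta^2$. Hence $\|h(v_i)-h(a_i)\|\le C_d\eta$, where $C_d$ depends only on $d$ and $\lambda$.

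On $\mathbb C$ we have $|\varphi_\pm(z)|\le(3e^{|\operatorname{Im}z|})^d$. So the summands that define $\hat h$ have second moments at most $C_dp$, and they are unbiased by (4). Choose $d$ large, then $\eta$ small, and apply Chebyshev's inequality. ∎

This fixes $\eta$, and hence the degree $k$, as functions of $\lambda$ alone.

### C. Iterative Refinement

With $z=w^Tx-b$, we minimize the convex function

$$J(w,b)=\mathbb E[\Psi(z)+\Psi(-z)]-r\,\hat h^Tw$$

over the ball $\mathcal D=\{\|(w,b)\|\le4K\}$. The linear term stretches the output, while the penalty keeps its noise-free part inside the box.

**Lemma 6:** If (14) holds and $r\le e^{-3\lambda}/2$, then on $\mathcal D$,

$$J(w,b)-J(w_i,b_i)\ge\tfrac16e^{-3\lambda}\,r\,\|u-e_i\|-Cr^2.\tag{15}$$

*Proof:* Write $z=u_is_i+\zeta$, where $\zeta$ is an affine function of $s'$, and put $X_\pm=u_i-1\pm\zeta$. Then

$$\pm z-1=X_\pm-u_i(1\mp s_i),\qquad|u_i|\le4K^2.$$

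Let $M=4e^{3\lambda}$, so that $Mr\le2$. By Lemma 3(a) and (2),

$$\mathbb E[\Psi(\pm z)\mid s']\ge\frac{e^{-\lambda}}2\int_0^{Mr}(X_\pm-4K^2t)_+\,dt\ge2e^{2\lambda}r\,(X_\pm)_+-Cr^2.$$

At $(w_i,b_i)$ the penalty is at most $Cr^2$, by Lemma 3(b) and (2).

For the linear term, $\hat h^T(w-w_i)=(H^{-1}\hat h)^T(u-e_i)$. Since $\mathbb Eg_\pm=1$,

$$h^{\circ T}(u-e_i)=\mathbb E[g_+X_++g_-X_-].$$

For every real $X$ we have $2e^{2\lambda}\max(X,0)-g_\pm X\ge e^{-2\lambda}|X|$. Using (14), the left side of (15) is therefore at least

$$re^{-2\lambda}\,\mathbb E(|X_+|+|X_-|)-\tfrac16e^{-3\lambda}r\|u-e_i\|-Cr^2.$$

Finally, $|X_+|+|X_-|\ge|u_i-1|+|\zeta|\ge|z-s_i|$, and $\mathbb E|z-s_i|\ge\frac13e^{-\lambda}\|u-e_i\|$ by (3). ∎

For a target accuracy $\varepsilon$, put $\bar\sigma=\max(\sigma,\varepsilon)$ and choose

$$\tau=16K^2\bar\sigma,\qquad m=\Big\lceil C_2\min\{(\bar\sigma/\varepsilon)^{2/3},\ \varepsilon^{-1/2}\}\Big\rceil,\tag{16}$$

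with a large constant $C_2$. Start from $(w,b)=0$. For each new sample compute $\tilde z=w^T\tilde y-b$ and update

$$\begin{bmatrix}w\\b\end{bmatrix}\leftarrow\Pi_{\mathcal D}\left(\begin{bmatrix}w\\b\end{bmatrix}-\mu\operatorname{Re}\Big\{\big(\Psi'(\tilde z)-\Psi'(-\tilde z)\big)\begin{bmatrix}\tilde y\\-1\end{bmatrix}\Big\}+\mu r\begin{bmatrix}\hat h\\0\end{bmatrix}\right),\tag{17}$$

where $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$ and $\mu$ is the step size. The average of the iterates $w$ is row $i$ of the separator, which is applied after the whitening of Section II-C.

**Theorem 2:** For every $\lambda\ge1$ there is a constant $C$ with the following property. For all $p\ge2$, $\sigma\in[0,\lambda]$ and $\varepsilon\in(0,1)$, and every model in $\mathcal M(p,\lambda,\sigma)$ with known $\Sigma$, the algorithm returns $W$ with $\operatorname{err}(W)\le\varepsilon$ with probability at least $0.9$. It uses at most

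$$(p/\varepsilon)^C\exp\big(C\Lambda(\varepsilon,\sigma)\big)$$

samples and operations.

*Proof:* Lemmas 2, 4 and 5 cost $p^C$ and fail with total probability at most $0.04$. Condition on their success.

*Gradient estimates.* On $\mathcal D$, the variable $\operatorname{Im}\tilde z$ is centered Gaussian with variance at most $\sigma^2\|u\|^2\le\tau^2/16$. By Lemma 3(c), $\mathbb E|\Psi'(\pm\tilde z)|^4\le\sqrt2\,Q^4$. Also $\mathbb E\|\tilde y\|^4\le Cp^2$ and $\|\hat h\|\le C$. By (4), the update (17) therefore uses an unbiased estimate of $\nabla J$ with second moment at most $B^2=CpQ^2$.

*Convergence.* We use the standard bound for projected stochastic gradient descent [24]. Consider a convex function on a ball of radius $R$, and make $T$ steps of size $\mu=R/(B\sqrt T)$ from the center. The expected value at the average iterate then exceeds the minimum by at most $RB/\sqrt T$.

Take $T=Cp^3Q^2/r^4$. By Markov's inequality and a union bound, with probability $0.99$ the excess is at most $r^2$ for all $p$ rows. Then (15) gives

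$$\sin\angle(u,e_i)\le\|u-e_i\|\le Cr,$$

with a constant that does not depend on $C_2$. By (16),

$$r=\min(2m^{-2},4\tau m^{-3/2})\le C\varepsilon/C_2^{3/2}.$$

So a large $C_2$ gives both the hypothesis of Lemma 6 and $\operatorname{err}(W)\le\varepsilon$.

*Cost.* With $C_2$ fixed, $r\ge c\varepsilon$ and $\log Q\le Cm\log(2+\bar\sigma\sqrt m)$.

- If $\varepsilon\ge\sigma^4$, then $\bar\sigma^2m\le C\bar\sigma^2\varepsilon^{-1/2}\le C$ and $m\le C(1+\Lambda)$.
- If $\varepsilon<\sigma^4$, then $\bar\sigma=\sigma$, $m\le C\varepsilon^{-1/2}$ and $\sigma\sqrt m\le C(\sigma^4/\varepsilon)^{1/4}$.

In both cases $\log Q\le C(1+\Lambda)$. The function $\Psi'$ is a linear combination of a constant, an error function, and a polynomial of degree at most $4m$ times a Gaussian. Each update therefore costs a polynomial in $p$ and $m$, and the bound follows. ∎

## V. LOWER BOUND FOR ALL SEPARATION METHODS

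We now show that a bounded interaction between two sources can conceal a shear of the mixing matrix.

**Theorem 3:** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $p\ge2$, $\lambda\ge1$, $\sigma\in[0,\lambda]$ and $0<\varepsilon\le\varepsilon_0$. Suppose that an estimator, given $\Sigma$ and $L$ samples, achieves $\operatorname{err}(W)\le\varepsilon$ with probability at least $2/3$ on every model in $\mathcal M(p,\lambda,\sigma)$. Then

$$L\ge\frac c\varepsilon\exp\big(c\Lambda(\varepsilon,\sigma)\big).$$

*Proof:* Take $\varepsilon_0=1/1600$ and $\alpha=4\varepsilon$. We compare two models, both with $x_0=0$ and $\Sigma=\sigma_0^2I$, where $\sigma_0=\sigma/2$.

- In model 0, $H=I$ and $s$ is uniform.
- In model 1, $H=I+\alpha e_1e_2^T$. The sources $s_2,\dots,s_p$ are independent and uniform. Given them, $s_1$ has a density $f_t$ with $t=\alpha s_2$, constructed below.

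No $W$ succeeds for both. Success for model 0 requires a row $w$ with $\sin\angle(w,e_1)\le\varepsilon$. Scale it to unit length, and let $w^{(1)}$ be its first entry. In model 1 its overall response is $w+\alpha w^{(1)}e_2$. This vector has norm at most $1+4\varepsilon$, and its first two entries have modulus at least $0.99$ and $2\varepsilon$. So it is not within $\varepsilon$ of any axis.

If $\delta$ is the total variation distance between the two laws of one observation, it follows that $L\delta\ge1/3$. It remains to choose $f_t$ so that $\delta\le C\varepsilon e^{-c\Lambda}$.

*Construction.* Put

$$k=\Big\lfloor\tfrac1{40}\min\{(\sigma/\varepsilon)^{2/3},\ \varepsilon^{-1/2}\}\Big\rfloor.$$

If $k=0$, then $\Lambda<40$, and $f_t=1/2$ gives $\delta\le\alpha$. So assume $k\ge1$. Put $\Delta=8\alpha k^2\le1$ and $\mathcal I=[1-\Delta,1]$.

Let $q$ have degree less than $k$. Rescaling (11) gives $\max_{\mathcal I}|q|\le(k^2/\Delta)\int_{\mathcal I}|q|$. Markov's inequality [22] gives $\max_{\mathcal I}|q'|\le(2k^2/\Delta)\max_{\mathcal I}|q|$. Hence

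$$|q^{(j-1)}(1)|\le\tfrac12(4\alpha)^{-j}\int_{\mathcal I}|q|\qquad(j\ge1).$$

By the Hahn–Banach theorem there are functions $\psi_j$, supported on $\mathcal I$, with $|\psi_j|\le\frac12(4\alpha)^{-j}$ and $\int q\psi_j=q^{(j-1)}(1)$ for all such $q$. For $|t|\le\alpha$ define

$$g_t=\frac12\sum_{j=1}^k\frac{(-t)^j}{j!}\psi_j,\qquad f_t(v)=\frac12+g_t(v)+g_{-t}(-v)\quad(|v|\le1).$$

Then $|g_t|\le(e^{1/4}-1)/4<0.08$. By Taylor's formula, $\int qg_t=\frac12\int_1^{1-t}q$.

Consequently, $f_t$ minus the uniform density on $[-1-t,1-t]$ is a sum $\nu_++\nu_-$ of two signed measures. Each $\nu_\pm$ is supported within $\Delta$ of $\pm1$, has total absolute mass at most $\Delta$, and annihilates all polynomials of degree less than $k$. In particular, $f_t$ is a probability density, with values in $[0.42,0.58]$.

Both models belong to the class. Assumption (B1) holds with one interaction and $\beta_{\{1,2\}}=1$. The covariance of $(s_1,s_2)$ has trace less than 1, which gives (B2). Since $\|H^{-1}\|\le2$, (B3) holds.

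*Distance between the models.* Let $M_j$ be the moments of $\nu_\pm$ about $\pm1$. They vanish for $j<k$, and $|M_j|\le\Delta^{j+1}$. Expanding the shifted Gaussian density in Hermite polynomials and applying the Cauchy–Schwarz inequality gives

$$\|\nu_\pm*N(0,\sigma_0^2)\|_{L^1}^2\le\sum_j\frac{M_j^2}{\sigma_0^{2j}j!}\le\Delta^2\sum_{j\ge k}\rho^j,\qquad\rho=\frac{e\Delta^2}{\sigma_0^2k}.$$

By the choice of $k$,

$$\rho=4096\,e\,\varepsilon^2k^3/\sigma^2\le e^{-1}\min\{1,(\varepsilon/\sigma^4)^{1/2}\}.$$

The vector $(x_2,\dots,x_p)$ has the same law in both models. Given it, the two laws of $y_1$ differ by a translate of $(\nu_++\nu_-)*N(0,\sigma_0^2)$. Therefore

$$\delta\le\sqrt2\,\Delta\rho^{k/2}\le C\varepsilon k^2e^{-\Lambda/320}\le C'\varepsilon e^{-\Lambda/640},$$

where the last step uses $k\le\Lambda$. ∎

## VI. THE PRICE OF DEPENDENCE

Let $\varepsilon^*(L)$ be the infimum of the errors that can be guaranteed on $\mathcal M(p,\lambda,\sigma)$ with probability $0.9$, given $\Sigma$ and $L$ samples.

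**Corollary 1:** Let $0<\sigma\le\lambda$ and $L\ge(Cp/\sigma)^C$. Up to factors that depend only on $\lambda$,

$$\varepsilon^*(L)\asymp\begin{cases}\dfrac{\sigma}{(\log L)^{3/2}},&\sigma^2\log L\le1,\\[3mm]\left(\dfrac{\log(e\sigma^2\log L)}{\log L}\right)^2,&\sigma^2\log L>1.\end{cases}\tag{18}$$

This rate is attained in time polynomial in $L$.

*Proof:* Define $\varepsilon_L$ by $\Lambda(\varepsilon_L,\sigma)=\log L$. Inverting (1) shows that $\varepsilon_L$ has the order in (18). The function $\sqrt\varepsilon\,\Lambda(\varepsilon,\sigma)$ is nonincreasing in $\varepsilon$. So for $M\ge1$,

$$\Lambda(M\varepsilon_L,\sigma)\le\frac{\log L}{\sqrt M},\qquad\Lambda(\varepsilon_L/M,\sigma)\ge\sqrt M\log L.$$

Since $\varepsilon_L\ge c\sigma/\log^2L$, the assumption on $L$ makes the polynomial factor in Theorem 2 at most $\sqrt L$. For a large constant $M$, Theorem 2 attains the error $M\varepsilon_L$ (there is nothing to prove if this is at least 1), and Theorem 3 excludes the error $\varepsilon_L/M$. ∎

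*Remarks:*

- We always have $\Lambda\le6(\sigma/\varepsilon)^{2/3}$. Reducing the error to any fixed fraction of the noise level therefore costs only a polynomial in $p$ and $1/\sigma$.
- Once the record is polynomially long, the rate (18) does not depend on the number of sources.
- For independent sources with kurtosis bounded away from zero, a number of samples polynomial in $1/\varepsilon$ suffices in Gaussian noise [9], [10]. Theorem 3 shows that allowing one bounded interaction raises this to $\exp(c\,\varepsilon^{-1/2}\log(1/\varepsilon))$, for fixed $\sigma>0$ and small $\varepsilon$.

## VII. CONCLUSION

For sources with bounded interactions and bounded covariance, the support information on which BCA rests remains usable in Gaussian noise of known covariance. At any fixed noise level and accuracy, all sources can be separated in polynomial time, and the optimal error is given by (18).

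The exponent of the polynomial depends on $\lambda$ and has not been optimized, and we make no claim about practical running time. Unknown noise covariance, finite-alphabet sources, and densities that vanish or blow up at the boundary, including the Copula-t example of [1], are not covered.
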